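# Sharp Backward Error Bounds and Rank-One Perturbations for Regularized Total Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golub, Hansen, and O'Leary showed that a total least squares solution under an active constraint $\|Lx\|\le\delta$ satisfies Tikhonov's equations with an additional negative shift. We prove a two-sided quantitative version of this result for every feasible vector $y$ with $Ay\ne b$. Let $\nu$ be the least weighted residual that $y$ leaves in these equations when their two parameters obey semidefiniteness and complementarity conditions. Let $\eta$ be the distance from $(A,b)$ to the nearest data for which $y$ is a global solution. Then $\nu/(2\sqrt2)\le\eta\le2\nu$ in every normalized unitarily invariant norm, and $\eta\le\sqrt2\,\nu$ in the Frobenius norm if $A$ has more rows than columns. The constants $2\sqrt2$ and $\sqrt2$ are best possible. We also show that any perturbation that makes $y$ a solution can be replaced by one of rank at most one and at most twice the spectral norm. This factor is sharp, and it remains valid for an arbitrary constraint set.

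**Key words.** total least squares, Tikhonov regularization, backward error, global optimality, rank-one perturbation

**AMS subject classifications.** 65F20, 65F22, 65F35

## 1. Introduction

We are concerned with a real linear system $Ax\approx b$ in which the $m\times n$ matrix $A$ is ill conditioned and both $A$ and $b$ carry errors. Golub, Hansen, and O'Leary [6] proposed to treat it by the *regularized total least squares* (R-TLS) problem

$$
\min_{\tilde A,\tilde b,x}\|(A,b)-(\tilde A,\tilde b)\|_F\quad\text{subject to}\quad \tilde Ax=\tilde b,\quad\|Lx\|\le\delta. \tag{1}
$$

Here $L$ is a given matrix, $\delta>0$, and vector norms are Euclidean. Their main result [6, Theorem 2.1] says that a solution with $\|Lx\|=\delta$ satisfies

$$
(A^TA+\lambda_II+\lambda_LL^TL)x=A^Tb,\qquad \lambda_L\delta^2=b^T(b-Ax)+\lambda_I, \tag{2}
$$

where $-\lambda_I=\|Ax-b\|^2/(1+\|x\|^2)$ is the square of the minimum in (1).

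Problem (1) is not convex, and (2) generally has other solutions. Later work identifies the right one. Renaut and Guo [14] and Lampe and Voss [10] treat (2) as an eigenvalue problem for a bordered matrix. Beck, Ben-Tal, and Teboulle [1], [2] solve (1) globally through its hidden convexity; see also [15]. The outcome is that (2) becomes necessary and sufficient once $\lambda_L\ge0$ and the bordered matrix is required to be positive semidefinite. Lu, Pereverzev, and Tautenhahn [11] study (2) in Hilbert spaces.

These characterizations concern exact solutions. A computed vector, or the solution for slightly different data, satisfies (2) only approximately. The natural measure of its quality is its *backward error*, the size of the smallest change of the data that makes it a global solution.

For ordinary least squares, the backward error was found by Waldén, Karlson, and Sun [17]. The estimate of Karlson and Waldén [9] determines it within a factor $\sqrt2$ [7]; see [8] for recent work and [12] for least squares on a sphere. For unregularized data least squares and scaled total least squares, the papers [4], [5] obtain a lower bound that equals the backward error for sufficiently accurate vectors. We know of no two-sided bound for the R-TLS problem.

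In the present paper we show that a residual of (2) determines the R-TLS backward error up to absolute constants. No assumption is made about conditioning, about existence or uniqueness of a solution, or about the accuracy of the given feasible vector. Equations (2) and their known converse are the case in which the backward error is zero. The proof also shows that rank-one perturbations are optimal within a sharp factor $2$, for any constraint set.

Section 2 contains the main theorem and its consequences. Section 3 describes how to evaluate the residual, and section 4 gives the examples that establish sharpness.

## 2. The stability of the R-TLS equations

Put

$$
C=(A,b),\qquad G=C^TC,\qquad N=\begin{pmatrix}L^TL&0\\0&-\delta^2\end{pmatrix},\qquad z_x=\frac1{\sqrt{1+\|x\|^2}}\begin{pmatrix}x\\-1\end{pmatrix}.
$$

For fixed $x$, the smallest correction in (1) is $-Cz_xz_x^T$. Thus (1) amounts to minimizing $\|Cz_x\|$ over the feasible vectors, which are those with $z_x^TNz_x\le0$. We call a global minimizer *optimal for $C$*, whether or not it is unique.

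Fix a feasible vector $y$, and write

$$
z=z_y,\qquad r=Cz,\qquad \rho=\|r\|.
$$

If $\rho=0$, then $y$ is optimal, so we assume $\rho>0$. Let $|||\cdot|||$ be a unitarily invariant norm, *normalized* to agree with the spectral norm $\|\cdot\|_2$ on rank-one matrices. Then $\|E\|_2\le|||E|||$ for all $E$. The backward error is

$$
\eta(y)=\min\{\,|||E|||:\ y\text{ is optimal for }C+E\,\}. \tag{3}
$$

The set of such $E$ is closed and contains $-rz^T$, so the minimum exists. We write $\eta_2$ and $\eta_F$ for the spectral and Frobenius norms.

The bordered matrix of (2) is $H=G+\lambda_II+\lambda_LN$. It satisfies

$$
\sqrt{1+\|y\|^2}\;Hz=\begin{pmatrix}(A^TA+\lambda_II+\lambda_LL^TL)y-A^Tb\\ \lambda_L\delta^2-b^T(b-Ay)-\lambda_I\end{pmatrix},
$$

so $Hz$ is the normalized residual of (2). We call $(\lambda_I,\lambda_L)$ *admissible* if

$$
\lambda_L\ge0,\qquad \lambda_L\,z^TNz=0,\qquad H\succeq0. \tag{4}
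$$

With a weight modeled on that of Karlson and Waldén [9], we define

$$
\nu(y)=\min_{(\lambda_I,\lambda_L)\text{ admissible}}\|R^{-1}Hz\|,\qquad R=(G+\rho^2I)^{1/2}. \tag{5}
$$

The admissible set is closed and convex, and it contains $(0,0)$. The minimum is attained because either (4) forces $\lambda_L=0$, or $z$ and $Nz$ are nonzero and orthogonal.

**Theorem 2.1.** *Let $\delta>0$, $\|Ly\|\le\delta$, and $Ay\ne b$.*

*(a) For all $m$ and $n$ and every normalized unitarily invariant norm,*

$$
\frac{\nu(y)}{2\sqrt2}\le\eta(y)\le2\,\nu(y).
$$

*(b) If $m>n$, then $\eta_F(y)\le\sqrt2\,\nu(y)$.*

*(c) If $y$ is optimal for $C+E$, then it is optimal for some $C+E_1$ with*

$$
\operatorname{rank}E_1\le1,\qquad\|E_1\|_2\le2\|E\|_2.
$$

*Consequently $\eta_2(y)\le\eta(y)\le2\eta_2(y)$ for every normalized unitarily invariant norm.*

*Among constants independent of the data and the dimensions, $2\sqrt2$ in (a), $\sqrt2$ in (b), and $2$ in (c) are best possible.*

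*Proof.* Sharpness is shown in section 4. We will use the inequality

$$
\|R^{-1}(C^Te+\rho k)\|^2\le\|e\|^2+\|k\|^2, \tag{6}
$$

which holds for all $e$ and $k$ because $R^{-1}(C^T,\rho I)$ has orthonormal rows. Applied to the pair $(0,0)$, it gives $\nu(y)\le\rho$.

*Step 1: The optimality test.* We first recall the known characterization, which applies to any data matrix: $y$ is optimal if and only if $Hz=0$ for some admissible pair. In that case $\lambda_I=-\|Cz\|^2$.

If such a pair exists, then

$$
0\le z_x^THz_x\le\|Cz_x\|^2+\lambda_I
$$

for every feasible $x$, with equality throughout at $x=y$. Hence $y$ is optimal.

For the converse we use the S-lemma [13]. It states that if $q_1,q_2$ are quadratic forms on a real vector space, $q_2$ takes a negative value, and $q_1\ge0$ wherever $q_2\le0$, then $q_1+\lambda q_2\ge0$ for some $\lambda\ge0$.

A nonzero vector $w$ with $w^TNw\le0$ is either a multiple of $z_x$ for a feasible $x$, or has the form $(v^T,0)^T$ with $Lv=0$. In the second case it is a multiple of $\lim_{t\to\infty}z_{tv}$. Optimality of $y$ therefore gives $w^T(G-\rho^2I)w\ge0$ for all these $w$. Since $\delta>0$, the S-lemma gives $H=G-\rho^2I+\lambda_LN\succeq0$ with $\lambda_L\ge0$. Now $0\le z^THz=\lambda_Lz^TNz\le0$, so the pair is admissible and $Hz=0$.

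*Step 2: A rank-one perturbation.* Let $(-\sigma^2,\lambda_L)$ be admissible with $\sigma>0$, and let $u$ be a unit vector. Define

$$
e=r-\sigma u,\qquad k=C^Tu-\sigma z+\frac{\lambda_L}{\sigma}Nz,\qquad\kappa=u^Tr-\sigma. \tag{7}
$$

Then

$$
u^Te=z^Tk=\kappa,\qquad Hz=C^Te+\sigma k. \tag{8}
$$

We claim that if $\kappa>0$, then $y$ is optimal for $C_1=C-ek^T/\kappa$. By (7) and (8),

$$
C_1z=\sigma u,\qquad C_1^Tu=\sigma z-\frac{\lambda_L}{\sigma}Nz.
$$

Hence $H_1=C_1^TC_1-\sigma^2I+\lambda_LN$ annihilates $z$. Since $z^Tk\ne0$, every vector has the form $v+\alpha z$ with $v\perp k$. For such $v$ we have $C_1v=Cv$, and therefore

$$
(v+\alpha z)^TH_1(v+\alpha z)=v^TH_1v=v^THv\ge0.
$$

The claim follows from Step 1.

*Step 3: The lower bound in (a), and (c).* Let $y$ be optimal for $\tilde C=C+E$, and put $\epsilon=\|E\|_2$ and $\tau=\|\tilde Cz\|$. If $\tau\le\epsilon$, then $\nu(y)\le\rho\le2\epsilon$, and $E_1=-rz^T$ satisfies (c).

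Suppose that $\tau>\epsilon$. Step 1 gives a pair $(-\tau^2,\tilde\lambda)$, admissible for $\tilde C$, whose matrix $\tilde H$ annihilates $z$. Set

$$
u=\tilde Cz/\tau,\qquad\sigma=\tau-\epsilon,\qquad\theta=\sigma/\tau,\qquad H=G-\sigma^2I+\theta\tilde\lambda N.
$$

Then $0<\sigma\le\rho$. By the Cauchy–Schwarz inequality,

$$
\|\tilde Cv\|^2\le(\|Cv\|+\epsilon\|v\|)^2\le\frac{\tau}{\sigma}\bigl(\|Cv\|^2+\sigma\epsilon\|v\|^2\bigr)
$$

for all $v$. It follows that

$$
H-\theta\tilde H=G+\sigma\epsilon I-\theta\tilde C^T\tilde C\succeq0.
$$

Thus $(-\sigma^2,\theta\tilde\lambda)$ is admissible for the unperturbed matrix $C$.

The equation $\tilde Hz=0$ reads $(\tilde\lambda/\tau)Nz=\tau z-\tilde C^Tu$, so the quantities in (7) are

$$
e=\epsilon u-Ez,\qquad k=\epsilon z-E^Tu,\qquad\kappa=\epsilon-u^TEz\in[0,2\epsilon].
$$

Expanding the squares gives

$$
\|e\|^2\le2\epsilon\kappa,\qquad\|k\|^2\le2\epsilon\kappa. \tag{9}
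$$

From (6), (8), and $\sigma\le\rho$, we obtain $\nu(y)^2\le4\epsilon\kappa\le8\epsilon^2$. This proves the lower bound in (a).

If $\kappa=0$, then $Hz=0$ by (8) and (9), and we take $E_1=0$. Otherwise Step 2 supplies $E_1=-ek^T/\kappa$, whose norm is at most $2\epsilon$ by (9). This proves (c).

*Step 4: The upper bound in (a).* Scale $C$ so that $\rho=1$. Take any admissible pair and put $\hat\nu=\|R^{-1}Hz\|$. We construct a perturbation of rank at most one and norm at most $2\hat\nu$ that makes $y$ optimal. For $\hat\nu=0$ we use zero, and for $\hat\nu\ge1/2$ we use $-rz^T$.

For $0<\hat\nu<1/2$, define

$$
t=R^{-2}Hz,\qquad\alpha=\|Ct\|,\qquad s=\|C(z-t)\|,\qquad\beta=\|t\|/s.
$$

Here $\alpha^2+\|t\|^2=\hat\nu^2$. Writing $\alpha=\xi\hat\nu$ with $0\le\xi\le1$, we have $s\ge1-\alpha\ge1-\xi/2$. Since

$$
(2-\xi^2)(1-\xi/2)^2-(1-\xi^2)=(1-\xi-\xi^2/4)^2+\xi^3(8-5\xi)/16\ge0,
$$

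we obtain

$$
\alpha^2+\beta^2\le\hat\nu^2\left(\xi^2+\frac{1-\xi^2}{(1-\xi/2)^2}\right)\le2\hat\nu^2<\frac12. \tag{10}
$$

Now set

$$
u=C(z-t)/s,\qquad q=u^Tr,\qquad\kappa=\max\{\alpha,\beta\}>0,\qquad\sigma=q-\kappa.
$$

The vectors $r$ and $Ct$ have the same component orthogonal to $u$, so $1-q^2\le\alpha^2<1/4$. Also $sq=1-r^TCt>0$. Hence $q>\sqrt3/2$, and (10) gives $\sigma>0$.

From $Hz=Gt+t$ we have

$$
sC^Tu=t-\lambda_Iz-\lambda_LNz. \tag{11}
$$

Thus $sq=z^Tt-\lambda_I$, which gives $\sigma\le q-\beta\le-\lambda_I/s$. Moreover $s=q-u^TCt\ge q-\alpha\ge\sigma$. With $\theta=\sigma/s\in(0,1]$, it follows that

$$
G-\sigma^2I+\theta\lambda_LN=\theta H+(1-\theta)G-(\theta\lambda_I+\sigma^2)I\succeq0.
$$

We may therefore apply Step 2 to $u$ and the pair $(-\sigma^2,\theta\lambda_L)$. We have $\|e\|^2=\kappa^2+1-q^2\le\kappa^2+\alpha^2$. By (11), the vector $k$ differs from $t/s$ by a multiple of $z$, so $\|k\|^2\le\kappa^2+\beta^2$. Consequently

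$$
\frac{\|e\|^2\|k\|^2}{\kappa^2}\le\frac{(\kappa^2+\alpha^2)(\kappa^2+\beta^2)}{\kappa^2}=2(\alpha^2+\beta^2)\le4\hat\nu^2.
$$

This completes the proof of (a).

*Step 5: A dual bound for the Frobenius norm.* Let $m>n$. Let $\mathcal K$ be the closed convex cone generated by the matrices $z_xz_x^T-zz^T$ with $x$ feasible. For every $S\in\mathcal K$ and every admissible pair,

$$
\operatorname{tr}S=0,\qquad v^TSv\ge0\ \text{ for }v\perp z,\qquad\operatorname{tr}(SH)\le\operatorname{tr}(SG), \tag{12}
$$

as one checks on the generators. For $S\prec I$ define

$$
\varphi(S)=\operatorname{tr}\bigl(G\,[I-(I-S)^{-1}]\bigr).
$$

This functional comes from the standard variational formula for the Bures–Wasserstein distance [3]. We need only the inequality

$$
\eta_F(y)^2\le\sup\{\varphi(S):S\in\mathcal K,\ S\prec I\}. \tag{13}
$$

Suppose first that $G\succ0$. The matrix $T=I-S$ is positive definite with trace $n+1$, and $\varphi\to-\infty$ as $T$ approaches a singular matrix. Hence a maximizer $S$ exists. Put $\tilde C=CT^{-1}$ and $\tilde G=\tilde C^T\tilde C$. The derivative of $\varphi$ at $S$ in a direction $D$ is $-\operatorname{tr}(\tilde GD)$.

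Taking $D=z_xz_x^T-zz^T$ shows that $y$ is optimal for $\tilde C$. Taking $D=\pm S$ gives $\operatorname{tr}(\tilde GS)=0$. Since $\tilde C-C=\tilde CS$,

$$
\varphi(S)=\operatorname{tr}\bigl(\tilde G(S^2-S)\bigr)=\|\tilde C-C\|_F^2,
$$

which proves (13) in this case.

For singular $G$, the singular value decomposition and $m>n$ give matrices $C_\epsilon\to C$ with $C_\epsilon^TC_\epsilon=G+\epsilon I$, $\epsilon>0$. Replacing $G$ by $G+\epsilon I$ does not increase $\varphi$, because $\operatorname{tr}T=n+1$ implies $\operatorname{tr}T^{-1}\ge n+1$. The backward error is the distance from $C$ to a fixed set, so it is continuous in $C$. Letting $\epsilon\to0$ gives (13).

*Step 6: Proof of (b).* Let $H$ attain $\nu=\nu(y)$. Let $S\in\mathcal K$ satisfy $S\prec I$ and $\varphi(S)>0$. By (13), it suffices to show that $\varphi(S)\le2\nu^2$.

By (12), $S$ has exactly one negative eigenvalue, and we can write

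$$
S=s(Y-ww^T),\qquad s>0,\quad\|w\|=1,\quad Y\succeq0,\quad Yw=0,\quad\operatorname{tr}Y=1.
$$

Since $w^TSw<0$, we have $w^Tz\ne0$. After a choice of sign for $w$,

$$
z=\frac{w+p}{\sqrt{1+\|p\|^2}},\qquad p\perp w.
$$

For $v\perp w$, the vector $v-(p^Tv)w$ is orthogonal to $z$. Applying (12) to it gives $v^TYv\ge(p^Tv)^2$, so $Y\succeq pp^T$. Because $\operatorname{tr}Y=1$ and $sY\prec I$, the number $\gamma=s\|p\|^2$ satisfies $\gamma\le s$ and $\gamma<1$.

Put $a=\|Cw\|^2$. We have

$$
\|R(w-p)\|^2=\|C(w-p)\|^2+\|C(w+p)\|^2=2(a+\|Cp\|^2).
$$

From (12), $H\succeq0$, and $Y\succeq pp^T$, it follows that

$$
\begin{aligned}
a-\operatorname{tr}(GY)&\le w^THw-p^THp=(w-p)^TH(w+p)\\
&\le\nu\sqrt{2(a+\|Cp\|^2)(1+\gamma/s)}.
\end{aligned}\tag{14}
$$

On the other hand,

$$
\varphi(S)=\frac{sa}{1+s}-\operatorname{tr}\bigl(G\,[(I-sY)^{-1}-I]\bigr).
$$

The trace term is nonnegative, so $a>0$. Write this term as $sa\omega$, and put $\xi=1-(1+s)\omega$. Then $\varphi(S)=sa\xi/(1+s)$ and $0<\xi\le1$.

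The matrix $(I-sY)^{-1}-I$ dominates both $sY$ and

$$
(I-spp^T)^{-1}-I=\frac{spp^T}{1-\gamma}.
$$

Therefore $\operatorname{tr}(GY)\le a\omega$ and $\|Cp\|^2\le a\omega(1-\gamma)$. Inserting these bounds into (14) and squaring, we find

$$
a(1-\omega)^2\le2\nu^2\bigl(1+\omega(1-\gamma)\bigr)(1+\gamma/s).
$$

Since $1-\omega=(s+\xi)/(1+s)$, this yields

$$
\varphi(S)\le2\nu^2\,\frac{\xi F(\gamma)}{(s+\xi)^2},\qquad F(\gamma)=\bigl(1+s+(1-\xi)(1-\gamma)\bigr)(s+\gamma).
$$

For $\gamma\le1$ we have $F'(\gamma)=\xi(1+s)+2(1-\xi)(1-\gamma)\ge0$. It is thus enough to check that $\xi F(\min\{s,1\})\le(s+\xi)^2$. This follows from

$$
\begin{aligned}
(s+\xi)^2-\xi F(1)&=(1-\xi)(s^2-\xi)\ge0&&(s\ge1),\\
(s+\xi)^2-\xi F(s)&=(s-\xi)^2+2s\xi^2(1-s)\ge0&&(s\le1).
\end{aligned}
$$

Hence $\varphi(S)\le2\nu^2$. □

If $y$ solves (1), then $\eta(y)=0$. Part (a) then gives $Hz=0$, which is (2) with $\lambda_I=-\rho^2$. More generally, a solution for perturbed data satisfies (2) for the *original* data, with a semidefinite bordered matrix and a weighted residual of at most $2\sqrt2\,\|E\|_2$.

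We next discuss the consequences for problems close to standard form and for more general regularizers.

### 2.1. Problems close to standard form

When $L=I$, a Tikhonov solution $y$ is also an R-TLS solution for $\delta=\|y\|$ [6, Theorem 2.2]. Theorem 2.1 lets us measure how much of this relation survives for other $L$.

**Theorem 2.2.** *Let $y$ minimize $\|Ax-b\|^2+\lambda\|Lx\|^2$ for some $\lambda\ge0$. Assume that $Ay\ne b$ and $\delta=\|Ly\|>0$, and let $\ell^2$ be the smallest eigenvalue of $L^TL$. Then*

$$
\frac{\eta(y)}2\le\nu(y)\le\frac{\|Ay-b\|\,\|(L^TL-\ell^2I)y\|}{\delta^2+\ell^2}.
$$

*If $L$ has full column rank and spectral condition number $\chi$, then $\nu(y)\le(\chi-\chi^{-1})\rho$.*

*Proof.* The minimizing property of $y$ implies that

$$
H_T=G+\lambda N-\operatorname{diag}(0,\dots,0,\|Ay-b\|^2)
$$

is positive semidefinite and annihilates $z$. Put $\beta=\|Ay-b\|^2/(\delta^2+\ell^2)$. The pair $(-\beta\ell^2,\lambda+\beta)$ has the matrix

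$$
H=H_T+\beta\begin{pmatrix}L^TL-\ell^2I&0\\0&0\end{pmatrix}\succeq0,
$$

so it is admissible. The first assertion follows from Theorem 2.1(a) and $\|R^{-1}Hz\|\le\|Hz\|/\rho$.

For the second, take $\ell>0$. An expansion in the eigenvectors of $L^TL$ gives $\|(L^TL-\ell^2I)y\|\le\ell(\chi-\chi^{-1})\delta$. In addition, $\|Ay-b\|=\rho\sqrt{1+\|y\|^2}\le\rho\sqrt{\ell^2+\delta^2}/\ell$. Substituting these bounds completes the proof. □

### 2.2. General regularizers

The quadratic form of the constraint entered the proof of Theorem 2.1 only through Step 1. Finite dimension was essential only in Steps 5 and 6. In the following statement, the minima in (3) and (5) are read as infima.

**Theorem 2.3.** *Assume that $Ay\ne b$.*

*(i) Replace $\|Lx\|\le\delta$ by $x\in K$, where $K\subset\mathbb R^n$ is any set containing $y$. Let (5) range over all matrices $H=G+\lambda_II+M\succeq0$ in which $M$ is symmetric and*

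$$
z^TMz=0,\qquad z_x^TMz_x\le0\quad(x\in K). \tag{15}
$$

*Then parts (a), (b), and (c) of Theorem 2.1 hold.*

*(ii) Let $A$ be a bounded operator and $L$ a densely defined linear operator between real Hilbert spaces, and let $\delta>0$ and $\|Ly\|\le\delta$. Regard $H$ as a bilinear form on $\operatorname{dom}(L)\times\mathbb R$. Restrict (5) to the admissible pairs for which $H(\cdot,z)$ is bounded, and let $Hz$ be the vector representing this functional. Then parts (a) and (c) hold in the operator norm.*

*Proof.* For (i), the sufficiency argument of Step 1 is unchanged. For necessity, take $M=\rho^2I-G$ and $\lambda_I=-\rho^2$, so that $H=0$. Steps 2–6 use only two facts about the matrices $\lambda_LN$: they satisfy (15), and they may be multiplied by positive scalars. Both facts hold for $M$.

For (ii), the S-lemma is valid on the vector space $\operatorname{dom}(L)\times\mathbb R$, so Step 1 applies. In Step 3, the identity $\tilde H(\cdot,z)=0$ shows that $\tilde\lambda N(\cdot,z)$ is bounded. In Step 4, $\lambda_LN(\cdot,z)$ is bounded by assumption. The vectors in (7) are therefore defined in both steps. The calculations apply $N$ as an operator to no vector other than $z$, so Steps 2–4 carry over. □

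Thus the rank-one reduction holds for total variation, $\ell_1$, sparsity, and sign constraints, and for any combination of them. We do not claim that $\nu(y)$ can be evaluated efficiently for such sets. However, any one matrix $H$ as in (i) gives an upper bound on the backward error.

The constants do not depend on $L$, so we may also allow the regularization matrix to vary. Let $Ly\ne0$ and $0<\beta<1$, and consider every $\tilde L$ with

$$
(1-\beta)L^TL\preceq\tilde L^T\tilde L\preceq(1+\beta)L^TL,
$$

using the bound $\tilde\delta=\|\tilde Ly\|$. Taking infima over $\tilde L$ in (a) and (b) gives the same inequalities for the least backward error over this family. In (5), $\lambda_LN$ is then replaced by $\operatorname{diag}(W,-y^TWy)$, where

$$
(1-\beta)\lambda_LL^TL\preceq W\preceq(1+\beta)\lambda_LL^TL.
$$

The resulting minimization is still convex.

## 3. Computational aspects

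We return to problem (1) with fixed $L$. If the constraint is meant to be active and $Ly\ne0$, it is natural to set $\delta=\|Ly\|$ after $y$ has been computed. The algorithm in [6] also determines $\delta$ last.

For a fixed $\lambda_L$, the condition $H\succeq0$ is a lower bound on $\lambda_I$, and the squared objective in (5) is quadratic in $\lambda_I$. The best value is therefore

$$
\lambda_I=\max\left\{-\lambda_{\min}(G+\lambda_LN),\ -\frac{z^TR^{-2}(G+\lambda_LN)z}{z^TR^{-2}z}\right\}. \tag{16}
$$

If $\|Ly\|<\delta$, then $\lambda_L=0$ and (16) finishes the calculation. Otherwise it remains to minimize a convex function of the single variable $\lambda_L$. Taking the inner product of $Hz$ with $Nz$, and using $\nu(y)\le\rho$, confines the search to

$$
0\le\lambda_L\le\frac{\rho\|RNz\|-z^TNGz}{\|Nz\|^2}.
$$

After one factorization of $G+\rho^2I$, each evaluation needs the smallest eigenvalue of a symmetric matrix of order $n+1$. The search may be stopped at any admissible pair. Step 4 converts that pair into an explicit perturbation, of rank at most one and norm at most $2\|R^{-1}Hz\|$, for which $y$ is globally optimal. These statements refer to exact arithmetic.

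Near a nondegenerate solution, the estimate becomes exact and the eigenvalue calculations can be omitted. Let $\nu_0(y)$ be the minimum of $\|R^{-1}Hz\|$ over all real pairs. This is a linear least squares problem with two unknowns.

**Theorem 3.1.** *Let $\bar x$ solve (1), with $\|L\bar x\|=\delta$ and $A\bar x\ne b$. Suppose that its parameters in (2) satisfy $\bar\lambda_L>0$ and that $A^TA+\bar\lambda_II+\bar\lambda_LL^TL$ is nonsingular. As $y\to\bar x$ with $\|Ly\|=\delta$,*

$$
\eta_F(y)=(1+o(1))\,\nu_0(y),\qquad\nu(y)=(1+o(1))\,\nu_0(y).
$$

*Proof.* By Step 1 and the hypothesis, the bordered matrix $\bar H$ of $\bar x$ is positive semidefinite of rank $n$. Let $(\lambda_I,\lambda_L)$ attain $\nu_0=\nu_0(y)$, let $H_0$ be its matrix, and put $t=R^{-2}H_0z$. Since $z$ and $Nz$ are linearly independent, the pair depends continuously on $y$. Thus $H_0\to\bar H$, $t\to0$, and eventually $\lambda_L>0$. The normal equations give $t\perp z$ and $t\perp Nz$, whence

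$$
z^TH_0z=t^TGz=\nu_0^2=\|Ctz^T+rt^T\|_F^2. \tag{17}
$$

If $y$ is optimal for $C+E$, Step 1 gives $t^T(C+E)^T(C+E)z=0$. Expanding, and using (17) and $\|t\|\le\nu_0/\rho$, we obtain

$$
\nu_0\le\eta_F(y)+\eta_F(y)^2/\rho. \tag{18}
$$

For the reverse bound, put $s=\|C(z-t)\|$, $u=C(z-t)/s$, $q=u^Tr$, and

$$
E=-(r-qu)z^T-(\rho^2/s)\,ut^T.
$$

Then $s,q\to\rho$, and

$$
\|E\|_F^2\le\|Ct\|^2+\rho^4\|t\|^2/s^2\le(1+o(1))\nu_0^2.
$$

Direct calculation gives $(C+E)z=qu$ and $(C+E)^Tu=-(\lambda_Iz+\lambda_LNz)/s$. Hence

$$
(C+E)^T(C+E)+(q/s)(\lambda_II+\lambda_LN)
$$

annihilates $z$. This matrix tends to $\bar H$, so eventually it has $n$ positive eigenvalues and is positive semidefinite. By Step 1, $y$ is optimal for $C+E$. Together with (18), this proves the first assertion.

Finally, $n$ eigenvalues of $H_0$ stay above a positive constant. Let $\omega$ be the remaining one. Write $z=z_1+z_2$, where $z_1$ is the orthogonal projection of $z$ onto its eigenvector. Since $\|H_0z\|=O(\nu_0)$, we have $\|z_2\|=O(\nu_0)$. By (17),

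$$
\omega\|z_1\|^2=\nu_0^2-z_2^TH_0z=O(\nu_0^2).
$$

Increasing $\lambda_I$ by $|\omega|$ gives an admissible pair. Therefore $\nu_0\le\nu(y)\le\nu_0+O(\nu_0^2)$. □

## 4. Examples

Two families of problems prove the sharpness assertions of Theorem 2.1. The constraint is active at $y$ in both.

*Example 1.* Let $n=1$, $\|b\|=1$, $A=-\epsilon b$, $L=1$, and $y=\delta>\epsilon>0$. The squared objective is $(1+\epsilon x)^2/(1+x^2)$. Replacing $A$ by zero makes $y$ optimal, so $\eta(y)\le\epsilon$ in every normalized unitarily invariant norm.

Every admissible $H$ has off-diagonal entry $-\epsilon$. Its diagonal entries are therefore nonnegative with $h_{11}h_{22}\ge\epsilon^2$, and

$$
z^THz=\frac{h_{11}\delta^2+2\epsilon\delta+h_{22}}{1+\delta^2}\ge\frac{4\epsilon\delta}{1+\delta^2}.
$$

Also $z^THz\le\|Rz\|\,\|R^{-1}Hz\|$, where $\|Rz\|=\sqrt2\,\rho$ and $\rho=(1+\epsilon\delta)/\sqrt{1+\delta^2}$. It follows that

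$$
\frac{\nu(y)}{\eta(y)}\ge\frac{2\sqrt2\,\delta}{(1+\epsilon\delta)\sqrt{1+\delta^2}}.
$$

For $\epsilon=\delta^{-2}$ and $\delta\to\infty$, the right-hand side tends to $2\sqrt2$. Thus the lower bound in (a) is sharp, whichever norm is used.

This example also shows why the condition $H\succeq0$ is needed in (5). The vector $y$ satisfies (2) exactly, with

$$
\lambda_I=-\rho^2,\qquad\lambda_L=\frac{(1+\epsilon\delta)(\delta-\epsilon)}{\delta(1+\delta^2)}>0,
$$

although $-y$ has a smaller objective value.

*Example 2.* Let $n\ge2$, $m=n+1$, $A=0$, $\|b\|=1$, $L=e_1^T$, and $y=\delta e_1$, where $e_1$ is the first coordinate vector. Then $\rho^2=1/(1+\delta^2)$, and the pair $(0,0)$ gives

$$
\nu(y)^2\le\frac{\rho^2}{1+\rho^2}\le\frac12.
$$

Choose $Q$ so that $(Q,b)$ is orthogonal. Every feasible vector is optimal for $\frac12(Q,b)$, so $\eta_2(y)\le1/2$.

Now let $y$ be optimal for $C+E$, where $E=(\Delta A,\Delta b)$, and put $\tau=\|(C+E)z\|$. For a unit vector $v\perp e_1$, every multiple $tv$ is feasible. Letting $t\to\infty$ gives $\|\Delta A\,v\|\ge\tau$. Hence $E$ has at least $n-1$ singular values that are at least $\tau$. Since $\rho\le\tau+\|E\|_2$, the backward error in the Schatten $p$-norm satisfies

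$$
\eta(y)\ge\frac{\rho}{1+(n-1)^{-1/p}},\qquad1\le p<\infty.
$$

The right-hand side tends to $1$ as $n\to\infty$ and $\delta\to0$. For $p=2$, this proves that $\sqrt2$ in (b) is sharp. It also proves that the factor $2$ in (c) is sharp, both for rank-one perturbations and for the comparison of any Schatten norm with $p<\infty$ to the spectral norm.

## Conclusion

The equations of Golub, Hansen, and O'Leary determine the backward error of every feasible vector up to absolute constants, once their parameters are restricted to the admissible set (4). The estimate is the value of a convex problem in two variables. In the Frobenius norm it is asymptotically exact on the constraint boundary near a nondegenerate solution, and for $m>n$ both of its constants are sharp. For any constraint set, a perturbation of rank at most one is within a factor $2$ of optimal in all unitarily invariant norms simultaneously. We have not determined the best upper constant in Theorem 2.1(a) for general norms, or for the Frobenius norm when $m\le n$.
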